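# Machine Speed Needed to Close the Duality Gap in Lagrangian Relaxation of Job Shops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangian relaxation gives a lower bound on the earliness and tardiness cost of a job shop, but the ratio of the optimal cost to this bound can be infinite. In this paper, the duality gap is measured by the factor by which the machines must be accelerated for a preemptive schedule to attain the bound. Let $n$ bound the numbers of parts, machines, and time slots. If each part visits each machine type at most a polylogarithmic number of times, the worst-case factor is proved to be $\Theta(\log\log n/\log\log\log n)$. The upper bound is exponentially smaller than that of randomized rounding, and is obtained by a randomized method whose running time is polynomial in $n$. The lower bound holds even if no part visits a machine twice. The same construction shows that, for every constant $\sigma$, it is NP-hard to distinguish shops that can meet all release and due dates at unit speed from shops that cannot do so at speed $\sigma$, even with preemption.

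**Key Words.** Lagrangian relaxation, duality gap, job shop scheduling, due dates, speed augmentation.

## 1. Introduction

Lagrangian relaxation serves two purposes in scheduling. It splits a shop into one subproblem per part, and it supplies a lower bound against which a schedule can be judged (Refs. 1–2). The surrogate subgradient method of Zhao, Luh, and Wang (Ref. 3) computes this bound for large job shops with earliness and tardiness penalties. The subproblem solutions are then repaired heuristically, and the remaining duality gap is reported. This leaves open what the bound guarantees, that is, whether any schedule must come close to it.

No guarantee is possible in terms of cost ratios, since the bound can be zero when every schedule has positive cost. The usual remedy for due date problems is to allow faster machines (Refs. 4–5). The question then becomes how much faster the shop must run to attain the dual cost. Randomized rounding (Ref. 6) meets the time windows of a fractional solution at speed $O(\log n/\log\log n)$, where $n$ is the size of the shop. This appears to be the best earlier bound for arbitrary windows.

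More is known for the makespan, where all parts share one window. A constant factor suffices when operations have unit length and no part visits a machine twice (Ref. 7). With preemption and arbitrary lengths, a doubly logarithmic factor suffices for such routes (Ref. 8), and a factor $O(\log m/\log\log m)$ suffices for general routes on $m$ machines (Ref. 9). Limits for nonpreemptive makespan are studied in Refs. 8, 10, and 11. The upper bounds rely on delaying parts at random. When windows have very different lengths, however, such delays destroy the capacity balance of the dual solution, and the losses from the different time scales add up.

In this paper, the required speed is determined up to a constant factor, for preemptive schedules and at most polylogarithmically many visits of a part to a machine type. It is

$$\Theta(\log\log n/\log\log\log n).$$

In Sections 3 and 4, one subproblem solution is selected for each part, and it is shifted only around the rare places where it meets congestion. The resulting cost is at most the dual cost itself. Delays on several scales, combined with the local lemma, come from Refs. 7–8. The new point is to apply them selectively and to control the load that they displace.

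In Section 5, shops are constructed in which parts on many time scales confine one another to a few discrete trajectories, even on fast machines. Discrete choices of this kind are known to cause large gaps when the input prescribes them (Ref. 12). Here they are forced by ordinary release and due dates. The matching lower bound and the NP-hardness result are derived in Section 6.

## 2. Problem Description and Formulation

**2.1. Job Shop Scheduling Problem.** There are $I$ parts, $K$ unit time slots, and $M_h$ identical machines of each type $h$. A part is a chain of operations, each with a machine type and a positive integer length. Let $n\ge100$ be an upper bound on $I$, $K$, and $\sum_hM_h$. Let $\nu$ be the largest number of operations of one part on one type.

A *plan* $x_i$ for part $i$ assigns integer beginning times to its operations, so that they run in order and without interruption inside $[0,K]$. Its *span* extends from the beginning $b$ of the first operation to the completion $c$ of the last. Its cost $J_i(x_i)=J_i(b,c)$ is nonincreasing in $b$ and nondecreasing in $c$. A typical example, with release date $r_i$ and due date $d_i$, is

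$$J_i(b,c)=\max(0,r_i-b)^2+\max(0,c-d_i)^2. \tag{1}$$

Let $a_{ht}(x_i)\in\{0,1\}$ indicate whether the plan uses type $h$ in slot $t$. The problem is

$$\min\ \sum_iJ_i(x_i),\qquad\text{s.t.}\quad \sum_ia_{ht}(x_i)\le M_h,\quad\text{for all }h,t. \tag{2}$$

**2.2. Lagrangian Relaxation.** Relaxing the capacity constraints gives the dual cost

$$L^*=\max_{\lambda\ge0}\Big\{\sum_i\min_{x_i}\Big[J_i(x_i)+\sum_{h,t}\lambda_{ht}a_{ht}(x_i)\Big]-\sum_{h,t}\lambda_{ht}M_h\Big\}, \tag{3}$$

which is assumed to be finite. By linear programming duality (Ref. 1), there are random plans with

$$\sum_iE\,J_i(x_i)=L^*,\qquad \sum_iE\,a_{ht}(x_i)\le M_h. \tag{4}$$

Plans are paths in a time-expanded network. Hence, such distributions, with supports of polynomial size, can be computed in time polynomial in $n$ and the encoding length of the costs. "Polynomial time" has this meaning throughout.

**2.3. Speed Needed to Close the Gap.** At speed $\sigma$, an operation of length $p$ needs $p/\sigma$ units of machine time. In a *preemptive* schedule, it may be interrupted and resumed on any machine of its type. Speed $\sigma$ *closes the gap* if some preemptive schedule at that speed has cost at most $L^*$.

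Preemption cannot be omitted. Consider one machine, one operation of length $p$ with window $[0,2p]$, and one unit operation for each window $[2j,2j+2]$, $0\le j<p$. Each part has two disjoint plans of zero cost, and mixing them equally gives $L^*=0$. Without preemption, zero cost requires $\sigma>p/4$.

## 3. Selection of Plans

**3.1. Normalization.** Cut each operation on type $h$ into $M_h$ equal consecutive pieces. Assign the pieces to the machines of that type in cyclic order, starting with machine $\lfloor\theta M_h\rfloor$, where $\theta$ is uniform on $[0,1)$. Then multiply all times by $\max_hM_h$.

In Sections 3 and 4, the pieces are called operations and $h$ denotes a single machine. Every machine has expected load at most one at every instant, and a plan visits it at most $\nu$ times. Lengths are at least one, and the horizon is at most $n^2$.

Let $C_0$ be a sufficiently large absolute constant, and let $\Lambda$ be the least power of two with $\Lambda\ge C_0\nu\log^3n$. Put

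$$w_k=\Lambda^k,\qquad \eta=\Lambda^{-20},\qquad A=10^6.$$

Let $N$ be the least integer with $w_N>n^2$, and let $s$ be the least integer above $A$ with $A^{s-1}/(s-1)!\le\eta^2$. Then

$$N=O(\log n),\qquad A^s/s!\le\eta^2,\qquad s=O(\log\Lambda/\log\log\Lambda). \tag{5}$$

An event is *negligible* if its probability is at most $n^{-10}/\Lambda$. Fewer than $n^6$ negligible events will be considered.

The following is a special case of the constructive local lemma (Ref. 13) and of the bound on its output distribution (Ref. 14).

**Lemma 3.1.** Consider independent finite random variables and a finite family of bad events, each of probability at most $\eta$. Suppose that each event depends on at most $\Lambda^6$ variables and each variable affects at most $\Lambda^6$ events. Then the Moser–Tardos algorithm outputs values that avoid all bad events. Its expected number of resamplings is at most the number of events. Every nonnegative function $f$ of $r$ variables satisfies

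$$E'f\le(1+\Lambda^{-2})^rEf, \tag{6}$$

where $E'$ refers to the output and $E$ to the independent variables.

Let $X$ be a sum of functions of distinct variables, each with values in $[0,\beta]$, and let $\mu\ge(1+\Lambda^{-2})EX$. Expanding the exponential moment and applying (6) gives the usual Chernoff bound,

$$P'(X\ge\mu+\delta)\le\exp\{-\delta^2/[2\beta(\mu+\delta)]\}. \tag{7}$$

The distributions in (4) are first replaced by short lists, using the halving argument of discrepancy theory (Ref. 15).

**Proposition 3.1.** Each part can be given a list of $\Lambda+1$ plans, with repetitions allowed, having the following properties. If $x_i$ is uniform on its list, every machine has expected load at most 4 at every instant. Moreover,

$$E\Big[\sum_iJ_i(x_i)-\underline J\Big]\le\frac{\Lambda}{\Lambda+1}(L^*-\underline J), \tag{8}$$

where $\underline J$ is the sum of the smallest costs on the lists.

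**Proof.** Let $m\ge\Lambda$ be a power of two that is at least twice the total size of the supports. Round all probabilities down to multiples of $1/m$, and give each remainder to the cheapest plan of the part. This yields lists of length $m$, with loads at most $3/2$ and expected cost at most $L^*$.

Pair the entries of each list, and split every pair at random between two halves. There are at most $n^3$ distinct loads to check. By the Hoeffding inequality, with probability at least $1/2$, all loads in both halves change by at most $4\sqrt{(\ln n)/m}$. Keep the half with the smaller total cost, and repeat until the length is $\Lambda$. The changes sum to at most $1/2$.

Finally, add a second copy of the cheapest plan on each list. This at most doubles the loads and gives (8). □

It follows that, for every machine and every interval $R$,

$$E[\text{total length of operations of length at most }|R|\text{ beginning in }R]\le8|R|. \tag{9}$$

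**3.2. Cells and Shifts.** From now on, $b$ and $p$ denote the planned beginning time and the length of an operation. The operation has *class* $c$ if $w_c\le p<w_{c+1}$.

Consider a plan whose span has length $T$. For every $k\ge1$ with $w_{k+1}\le T$, cut the span from the left into half-open intervals of length $w_{k+1}$, and attach the remainder to the last interval. These are the *cells of level $k$*. They are shorter than $2w_{k+1}$, and the levels are nested.

An operation of class $c$ is *large* if its plan has no cells of level $c+2$. Its length then exceeds $T/\Lambda^3$, so a plan has fewer than $\Lambda^3$ large operations.

Some cells will be declared *active*, and all subcells of an active cell will be active. An active cell $[a,a+l)$ of level $k$ receives a shift $u\in\{0,\ldots,w_k-1\}$ and is mapped into itself by

$$\phi_k(t)=a+u+(1-w_k/l)(t-a). \tag{10}$$

Elsewhere, $\phi_k$ is the identity. Put $\Phi_k=\phi_N\circ\cdots\circ\phi_k$, with $\Phi_k$ the identity for $k>N$.

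All jumps of these maps are upward, and $(1-1/\Lambda)^N\ge1/2$. Thus $\Phi_k$ is affine on each cell of level $k$, with slope in $[1/2,1]$, and

$$|\Phi_k(t)-\Phi_{k+1}(t)|\le w_k,\qquad \Phi_k(t')-\Phi_k(t)\ge(t'-t)/2\quad\text{for }t'\ge t. \tag{11}$$

Each operation will be processed in the *window* $[\Phi_1(b),\Phi_1(b)+p/2)$. By (11), the windows of a part are disjoint, are correctly ordered, and lie in its span.

The *height* $\kappa$ of an operation is the highest level of an active cell containing $b$, or zero if there is none. An operation of class $c$ is *free* if $\kappa\ge c+2$, and *bound* otherwise. Shifts not yet fixed are regarded as independent and uniform.

**3.3. Congested Sites.** A *site* is a triple $z=(h,c,t)$, where $t$ is a multiple of $w_c$ in the horizon. An operation of class $c$ on $h$ *covers $z$ from position $y$* if

$$y-3w_c\le t\le y+p+3w_c.$$

When no position is mentioned, $y=\Phi_{c+1}(b)$ is meant. The operation, and also its plan, is *near* $z$ if $|b-t|\le3w_{c+1}$. Covering from $b$ or from $\phi_{c+1}(b)$ implies nearness. An operation is near at most $6\Lambda+1$ sites. By (9), all the lists together contain at most $48\Lambda(\Lambda+1)\le\Lambda^3$ operations near a given site.

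Let $\pi_z(x)$ be the probability that some operation of plan $x$ covers $z$ from $b$ or from $\phi_{c+1}(b)$, when all cells of level $c+1$ are active. Define

$$Z_z=\sum_{|S|=s}\ \prod_{i\in S}\pi_z(x_i),$$

where $S$ runs over sets of parts. Define $Z'_z\le Z_z$ in the same way, using only large operations. The site is *congested* if $Z_z>\eta$.

An operation covering $z$ from $b$ spends time at least $w_c$ in $[t-4w_c,t+4w_c]$. Hence, the expected number of such operations is at most 32. An operation near $z$ covers it from a shifted position with probability at most $8p/w_{c+1}$. By (9), these probabilities have expected sum at most 384. Therefore $\sum_iE\pi_z(x_i)\le A$. For independent uniform plans, (5) now gives

$$EZ_z\le\eta^2,\qquad E[Z_z\mid x_i]\le2\eta^2. \tag{12}$$

Once the plans are selected, cells are activated as follows. For every congested site $(h,c,t)$ and every selected operation near it that is not large, activate the cell of level $c+2$ containing $b$, together with all its subcells. It will be shown next that this rule displaces little load.

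**Proposition 3.2.** Plans can be selected so that the following statements hold.

(a) Their total cost is at most $L^*$.

(b) Each site is covered by bound operations of $s$ different parts with probability at most $\eta$.

(c) Let $2\le k\le N$ and $|R|\ge w_k$. On each machine, the operations of class at most $k-2$ with $b\in R$ have total length at most $27|R|$.

(d) For each machine and each integer $t$ in the horizon, the operations with $\kappa\ge c+14$ and $|b-t|\le3w_\kappa$ satisfy $\sum p/w_\kappa\le1$.

**Proof.** Apply Lemma 3.1 to the plans, with bad events $Z'_z>\eta$. By (12), each has probability at most $\eta$. Each depends on at most $\Lambda^3$ parts, and each part affects at most $(\Lambda+1)\Lambda^3(6\Lambda+1)\le\Lambda^6$ events.

For a bound operation, $\Phi_{c+1}(b)$ equals $b$ or $\phi_{c+1}(b)$. Thus the probability in (b) is at most $Z_z$. If $z$ is congested, all bound operations near it are large, so that probability is at most $Z'_z$. This proves (b).

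By (6) and (8), the expected cost in excess of $\underline J$ is at most $[1-1/(2\Lambda)](L^*-\underline J)$. Hence, (a) holds with probability at least $1/(2\Lambda)$. It suffices to show that (c) and (d) can fail only through negligible events.

For (c), consider an interval between consecutive multiples of $w_k$. The total length has mean at most $8w_k$, and one part contributes at most $(\nu/\Lambda)w_k$. By (7), exceeding $9w_k$ is negligible. Covering $R$ by such intervals gives (c).

For (d), fix the machine and $t$. Let $g_k(x)$ be the sum of $p/w_k$ over the operations of plan $x$ on this machine that have class at most $k-14$ and satisfy $|b-t|\le3w_k$. Then

$$g_k(x)\le\Lambda^{-12},\qquad \sum_iEg_k(x_i)\le48. \tag{13}$$

Call a site $(h',c,t')$, on any machine, *relevant* if $|t'-t|\le3w_{c+3}$. A plan is near at most $N(8\Lambda^3+1)(6\Lambda+1)\le\Lambda^5$ relevant sites.

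If an operation of height $k$ contributes to (d), its cell of level $k$ was activated directly. Its plan is therefore near a relevant congested site of class $k-2$. So the sum in (d) is at most $G=\sum_zG_z$, taken over the relevant sites, where

$$G_z=1[Z_z>\eta]\sum_{i:\,x_i\text{ near }z}g_{c+2}(x_i)\le\Lambda^{-9}.$$

Replace $1[Z_z>\eta]$ by $Z_z/\eta$ and expand. This bounds $G_z$ by a sum of nonnegative *terms*. Each term depends on at most $s+1$ parts and vanishes unless all their plans are near $z$. By (12) and (13), the expectations under $E$ of all the terms sum to at most $2\eta\cdot48N\cdot\Lambda^5\le2\eta\Lambda^6$.

A disjointness argument in the manner of Ref. 16 is now used. Each relevant site shares a near part with fewer than $\Lambda^8$ others. By greedy coloring, there is a family $F$ of sites with pairwise disjoint sets of near parts and with $\sum_{z\in F}G_z\ge\Lambda^{-8}G$. Consequently,

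$$2^{\Lambda G}\le\prod_{z\in F}(1+\Lambda^9G_z)\le\sum_{\mathcal T}\ \prod_{\tau\in\mathcal T}\Lambda^9\tau,$$

where $\mathcal T$ runs over all sets of terms that depend on pairwise disjoint sets of parts. Apply (6), with $(1+\Lambda^{-2})^{s+1}\le2$, and then independence. This gives

$$E'2^{\Lambda G}\le\prod_\tau(1+2\Lambda^9E\tau)\le\exp(4\eta\Lambda^{15})\le2.$$

Thus $P'(G>1)\le2^{1-\Lambda}$, which is negligible. □

## 4. Multilevel Shifting Method

The shifts are fixed from the highest level down. The steps of the method are as follows.

**Step 0. Initialize.** Solve the dual problem. Select plans and activate cells as in Section 3. Set $m=N$.

**Step 1. Fix the Shifts of Level $m$.** Use Lemma 3.1 to avoid the following bad events.

- (B1) A given site of class $m-1$ is covered by bound operations of $s$ parts.
- (B2) A given site of class $m-1$ is covered by free operations of $s$ parts.
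- (B3) For a given site of class $m-2\ge0$, the conditional probability of being covered by free operations of $s$ parts, over the shifts of level $m-1$, exceeds $\eta$.

**Step 2. Descend.** If $m>1$, decrease $m$ by one and go to Step 1.

**Step 3. Schedule.** On each machine, process the operations in their windows by the preemptive earliest deadline rule.

Let $O_k$ be the set of operations of class at most $k-2$ and height at least $k$. For a machine $h$ and an integer $t$, let $Y_k(h,t)$ be the total length of the operations of $O_k$ on $h$ with $\Phi_1(b)\in[t,t+1)$. Let $E_m$ denote expectation over independent shifts of the levels up to $m$, with the higher levels fixed.

**Proposition 4.1.** Suppose that the plans satisfy Proposition 3.2. Apart from negligible events, Lemma 3.1 applies at every execution of Step 1, and before level $m$ is fixed,

$$E_mY_k(h,t)\le1999+(N-m)/N,\qquad 2\le k\le m. \tag{14}$$

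**Proof.** The proof is by downward induction on $m$.

Let $m=N$. An operation of height $\kappa$ lands in $[t,t+1)$ with probability at most $1/w_\kappa$, and only if $|b-t|\le3w_\kappa$. Operations with $\kappa\ge c+14$ contribute at most 1, by Proposition 3.2(d). The other operations of $O_k$ have $k\le\kappa\le k+11$. By Proposition 3.2(c), each of these heights contributes at most $27\cdot6=162$. This proves (14) for $m=N$.

The levels up to $k$ move a point by at most $2w_k$. Hence, (14) with $m=k$ implies, for every machine and every interval with $|R|\ge w_k$,

$$\sum_{O_k:\ \Phi_{k+1}(b)\in R}p\ \le\ 2000(|R|+4w_k+2)\ \le\ 14000|R|. \tag{15}$$

Now assume (14) down to level $m$, so that (15) holds for $k\ge m$.

*Dependencies.* Consider a site $(h,c,t)$ with $c=m-1$ or $c=m-2$. A free operation that can still cover it belongs to $O_{c+2}$ and satisfies $|\Phi_{c+3}(b)-t|\le2w_{c+2}$. By (15), these operations have total length at most $56000w_{c+2}$, so there are at most $\Lambda^3$ of them. At most $\Lambda^3$ bound operations are near the site. Hence, each bad event depends on at most $\Lambda^3$ shifts.

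Conversely, at most $2\Lambda^3+1$ operations of these two classes begin in a cell of level $m$. Each can cover only sites within $3w_m$ of $\Phi_{m+1}(b)$. Thus a shift affects at most $(2\Lambda^3+1)(6\Lambda^2+1)\le\Lambda^6$ events.

*Probabilities.* Event (B1) has probability at most $\eta$ by Proposition 3.2(b), since higher levels do not move its operations. Event (B2) has probability at most $\eta$ because (B3) was avoided at the previous level. For $m=N$, there are no free operations of class $m-1$.

For (B3), a free operation of class $m-2$ lies in an active cell of level $m$. Given the shifts of level $m-1$, its $w_m$ possible positions are at least $1/2$ apart. The covering positions form an interval of length at most $7p$. So it covers the site with probability at most $15p/w_m$. These probabilities sum to at most $15\cdot56000\le A$.

Different parts are independent. Hence, $s$ parts cover the site with probability at most $A^s/s!\le\eta^2$. By the Markov inequality, (B3) has probability at most $\eta$.

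*Preservation of (14).* Let $2\le k\le m-1$. The quantity $E_{m-1}Y_k(h,t)$ is a constant plus one function of each shift of level $m$, and its mean is $E_mY_k(h,t)\le2000$.

An operation in an active cell of level $m$ also lies in an active cell of level $m-1$. It therefore lands in $[t,t+1)$ with conditional probability at most $2/w_{m-1}$. Operations of $O_k$ are shorter than $w_{m-2}$, so each of the functions is at most $2\nu/\Lambda$.

By (7), an increase of more than $1/N$ has probability $\exp[-\Omega(\Lambda/(\nu N^2))]$. This is negligible by the choice of $\Lambda$. □

**Theorem 4.1.** For every shop of Section 2, speed

$$O\!\left(\frac{\log(\nu\log n)}{\log\log(\nu\log n)}\right) \tag{16}$$

closes the gap. A corresponding preemptive schedule can be found in expected polynomial time.

**Proof.** Each part is processed inside the span of its selected plan. The cost is therefore at most $L^*$.

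The earliest deadline rule succeeds at speed $\sigma$ if, for every interval $R$, the operations whose windows lie in $R$ have total length at most $\sigma|R|$ (Ref. 17). Let $k$ be the largest integer with $w_k\le|R|$, and take $k=0$ if $|R|<1$. The operations in question have $p\le2|R|$, so their class is at most $k+1$.

For an operation of class $c$, the points $\Phi_1(b)$ and $\Phi_{c+1}(b)$ differ by at most $2w_c$. If its window contains a given instant, it therefore covers the last site of class $c$ on its machine at or before that instant. The windows of one part are disjoint, and (B1) and (B2) were avoided. So fewer than $2s$ windows of class $c$ contain any instant. The classes $k-1$, $k$, and $k+1$ thus contribute at most $12s|R|$ in total.

Consider the classes up to $k-2$. Operations of height below $k$ were moved by at most $2w_{k-1}\le|R|$. By Proposition 3.2(c), they contribute at most $81|R|$. The remaining ones belong to $O_k$ and have $\Phi_{k+1}(b)$ within $2|R|$ of $R$. By (15), they contribute at most $70000|R|$.

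Hence, speed $12s+O(1)$ suffices, and (16) follows from (5).

Each bad event can be tested in polynomial time. Indeed, the operations of one part that can cover a site lie in at most two cells of the level concerned, and distinct parts are independent. A run succeeds with probability at least $1/(4\Lambda)$, and success can be checked. Repeating the method with a polynomial time limit completes the proof. □

## 5. Shops with Moving Walls

A hypergraph labeling problem will now be embedded in a shop. The notation of this section is independent of Sections 3 and 4.

Consider a hypergraph with vertex set $V$, whose edges have $k$ vertices each and are divided into $D$ matchings. Let $q\ge k$ and $0<\gamma\le1$. A *labeling* maps $V$ to $\{1,\ldots,q\}$. It is *rainbow* if the labels on each edge are distinct. The hypergraph is *$\gamma$-resistant* if every labeling has at least $\gamma|V|$ disjoint monochromatic edges. Put

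$$R=D\lceil2q/\gamma\rceil,\qquad \ell=3(R+1).$$

**Proposition 5.1.** There is a shop with all $M_h=1$, with $\nu=1$, and with costs (1), having the following properties. Its size is at most $|V|^2\exp[O(\ell^4)]$, and it can be constructed in time polynomial in this bound.

(a) $L^*=0$.

(b) If a rainbow labeling exists, some nonpreemptive schedule at unit speed has zero cost.

(c) If the hypergraph is $\gamma$-resistant, no preemptive schedule at a speed $\sigma<k/8$ has zero cost.

**5.1. Walls and Tiles.** Let $N=17\ell^3$ and $B=32\ell N$. For $j=0,\ldots,N$, define

$$w_j=|V|B^{j+1},\qquad v_j=2^{N-j},\qquad z_j(y,t)=y-t/v_j.$$

Put $T=2w_N$. There are *line machines* $y=0,\ldots,3T$, and the horizon is $3T$.

The *walls of level $j$* are the strips $(2a+1)w_j\le z_j\le(2a+2)w_j$, with $a$ an integer. The open strips between them are *gaps*. Let $S_j$ be the union of these walls, and put

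$$U_j=S_{j+1}\cap\cdots\cap S_N,\qquad \Pi=S_0\cap\cdots\cap S_N.$$

For fixed $y$, a wall of level $j$ lasts exactly $B/4$ periods of level $j-1$. Hence, $\Pi$ occupies a fraction $2^{-N-1}$ of the horizon of each line machine.

For $1\le j\le N-1$, divide the plane into *tiles* by the lines on which $y$ is a multiple of $\ell w_j$ or $z_j$ is a multiple of $2(q+1)w_j$. Since $2(q+1)\le\ell$, a tile has area at most $\ell^2v_jw_j^2$. It is *used* if it lies in $U_j\cap[0,3T]^2$.

**Lemma 5.1.** The used tiles of level $j$ have total area at least $2^{j-N-1}T^2$.

**Proof.** On a tile, $y$ varies by $\ell w_j$, and $t$ varies by at most $2\ell v_jw_j$. Both amounts are at most $T$. For $i>j$, the coordinate $z_i$ varies by at most $3\ell2^{i-j}w_j\le6\ell w_i/B$.

Remove a margin of this last width from both sides of every wall of level $i>j$. Every point of $[T,2T]^2$ that lies in the reduced walls of all these levels belongs to a used tile.

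For fixed $y$, complete periods of the preceding level fill a reduced wall up to a length at least $1-16\ell/B=1-1/(2N)$ times that of the original wall. The points in question therefore have density at least $2^{j-N}[1-1/(2N)]^N\ge2^{j-N-1}$. □

**5.2. Parts.** Fix a used tile of level $j$, and write $w=w_j$ and $v=v_j$. Let $y_0$ be its smallest $y$, and let $z$ be $z_j$ minus its smallest value on the tile. For $a=0,\ldots,q$, gap $a$ of the tile is $2aw<z<(2a+1)w$, and wall $a$ lies directly above it.

The tile receives $vw$ parts, arranged in $vw/|V|$ copies of $V$. Each part has *sections* $r=0,\ldots,R$. Section $r$ consists of unit operations on the $2w$ consecutive line machines starting with $y_0+9rw/4$.

Between consecutive sections there is a *phase*. The phases run cyclically through the $D$ matchings, and each cycle is called a *round*. In a phase, each edge of the matching gets a new machine in each copy of $V$. Each of the $k$ parts of that edge has a *long operation* of length $vw/4$ on this machine.

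In the *standard plan with offset $\zeta$*, every line operation begins at $z=\zeta$. Every long operation ends when the next section begins. The allowed offsets are

$$\zeta=2aw+e/v,\qquad a=1,\ldots,q,\quad e=1,\ldots,vw.$$

These plans have integer times. The release date is the earliest beginning of a standard plan, and the due date is the latest completion. Zero cost therefore requires

$$z\le(2q+1)w\ \text{ at the beginning},\qquad z\ge2w\ \text{ at completion}. \tag{17}$$

There are at most $9NT^2$ parts, and at most $R$ long operations per part. This gives the size bound.

**Proof of Proposition 5.1(a) and (b).** Standard plans of level $j$ use line machines only inside their own tile and in $U_j\setminus S_j$. So different tiles, of the same level or of different levels, never compete. Within a tile, different offsets use different slots.

Uniform offsets give load at most $1/q$ on line machines and at most $k/(4q)$ on the other machines. This proves (a).

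Given a rainbow labeling, let $a$ be the label of the part, and give the parts of a tile distinct values of $e$. Offsets on an edge then differ by more than $w$, so its long operations do not overlap. This proves (b). □

**5.3. Cost of Crossing a Wall.** Consider a zero-cost schedule at speed $\sigma$. Represent each section of each part by a staircase in the $(y,t)$ plane. The staircase starts when the first operation begins, rises on each machine until the operation there completes, and then steps to the next machine. Each vertical segment contains all the processing of one unit operation.

Both $y$ and $t$ are nondecreasing along a staircase. Thus, along any arc,

$$\Delta z_{j-1}\ge\Delta z_j,\qquad \Delta z_{j-1}=(\Delta y+\Delta z_j)/2. \tag{18}$$

An arc *crosses* a wall of level $j$ if it lies in that wall and $z_j$ increases by $w_j$ along it.

**Lemma 5.2.** An arc in $U_j$ that crosses a wall of level $j$ contains at least $2^{-j-1}w_j$ complete vertical segments lying in $\Pi$.

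**Proof.** For $j=0$, the arc lies in $\Pi$ and has $\Delta y\ge w_0$. So it contains at least $w_0-1$ such segments.

For $j>0$, the arc lies in $U_{j-1}$, and (18) gives $\Delta z_{j-1}\ge Bw_{j-1}$. It therefore contains $B/2-1$ nonoverlapping crossings of level $j-1$. By induction, the number of segments is at least

$$(w_0-1)(B/2-1)^j\ge2^{-j}w_j(1-2/B)^{j+1}\ge2^{-j-1}w_j.\qquad\square$$

A part of level $j$ *slips* if $z_{j-1}$ increases by at least $w_j/8$ along some arc of one of its sections that lies in a wall of its tile. Such an arc contains at least $B/16-1\ge B/32$ crossings of level $j-1$. By Lemma 5.2, a slipping part executes at least $2^{-j}w_j/32$ unit operations inside $\Pi$.

**Lemma 5.3.** If the hypergraph is $\gamma$-resistant and $\sigma<k/8$, at least $\gamma|V|/2$ parts slip in every copy of $V$.

**Proof.** Consider a part that does not slip. At the start of a section, define its label to be the integer $a$ with

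$$(2a-1/2)w<z\le(2a+3/2)w.$$

Suppose that $0\le a\le q$ and that the label is at most $a$. By (18), $z$ cannot rise by $w/8$ inside wall $a$. So the staircase never gets above that wall.

Nor can it stay in the wall for the entire section. Otherwise $\Delta y=2w-1$ and $\Delta z\ge-w$, and (18) would give $\Delta z_{j-1}\ge w/8$. Hence, it lies below the wall at some point, and the section ends with

$$z<(2a+1)w+w/8. \tag{19}$$

Before the next section starts, $z$ increases by at most $w/4+1$. The next label is therefore again at most $a$.

By (17), the first label is at most $q$. If some label were at most 0, then (19) with $a=0$ would contradict (17). So the labels lie in $\{1,\ldots,q\}$ and never increase.

Assume that fewer than $\gamma|V|/2$ parts of a copy slip. The other parts change labels fewer than $q|V|$ times in all. There are $\lceil2q/\gamma\rceil$ rounds, so in some round fewer than $\gamma|V|/2$ of them change labels. By resistance, there is an edge whose $k$ parts do not slip and keep one common label $a$ throughout this round.

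In the phase of that edge, these parts end the preceding section satisfying (19). They begin the next section with $z>(2a-1/2)w$. Their long operations thus lie in a common interval of length at most $v(15w/8+1)\le2vw$. Hence $kvw/4\le2\sigma vw$, contrary to $\sigma<k/8$. □

**Proof of Proposition 5.1(c).** Suppose that a zero-cost schedule exists at a speed $\sigma<k/8$. By Lemma 5.3, the parts of a used tile of level $j$ execute inside $\Pi$ at least

$$\frac{\gamma v_jw_j}{2}\cdot\frac{2^{-j}w_j}{32}\ \ge\ \frac{\gamma\,2^{-j}}{64\ell^2}\cdot(\text{area of the tile})$$

unit operations. By Lemma 5.1, each of the $N-1$ levels executes at least $\gamma2^{-N-1}T^2/(64\ell^2)$ of them.

The capacity of $\Pi$ is $\sigma(3T+1)3T\,2^{-N-1}\le12\sigma T^22^{-N-1}$. Since $\ell\ge6k/\gamma$, it follows that

$$\sigma\ge\frac{(N-1)\gamma}{768\ell^2}\ge\frac{\gamma\ell}{48}\ge\frac k8,$$

which is a contradiction. □

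## 6. Worst-Case Speed and Hardness

**6.1. Worst-Case Speed.** The first application shows that Theorem 4.1 is optimal when $\nu$ is polylogarithmic.

**Theorem 6.1.** Fix $d\ge0$. The least speed that closes the gap for all shops of size at most $n$ with $\nu\le\log^dn$ is

$$\Theta(\log\log n/\log\log\log n).$$

The lower bound holds for shops with $\nu=1$, all $M_h=1$, costs (1), and $L^*=0$.

**Proof.** The upper bound is Theorem 4.1. For the lower bound, take $|V|=k^2$ and $q=k$. Let every $k$-subset be an edge, forming a matching by itself. Every labeling has a monochromatic edge, so the hypergraph is $k^{-2}$-resistant.

Here $\ell=k^{O(k)}$. The size $n_k$ of the shop in Proposition 5.1 therefore satisfies $\log\log n_k=O(k\log k)$. No speed below $k/8$ closes its gap. Choose the largest $k$ with $n_k\le n$. □

**6.2. Hardness.** The need for unbounded speed is not peculiar to Lagrangian relaxation. A theorem of Khot (Ref. 18) is used, in the form applied in Ref. 10. For every sufficiently large constant $Q$, it is NP-hard to distinguish the following two cases for graphs whose degree is bounded in terms of $Q$:

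- the graph is $Q$-colorable;
- no independent set contains a fraction $Q^{-(\log Q)/25}$ of the vertices.

The reduction below is a sparse variant of the monochromatic clique reductions for vector scheduling (Refs. 19–20).

**Theorem 6.2.** For every constant $\sigma\ge1$, it is NP-hard to distinguish the following two cases, even if $\nu=1$ and all $M_h=1$.

(a) A nonpreemptive schedule at unit speed meets all release and due dates.

(b) No preemptive schedule at speed $\sigma$ meets all release and due dates.

**Proof.** Choose $r$ with $k=2^r>8\sigma$. Then choose $Q$ so large that $Q^{(\log Q)/25}\ge2q$, where $q=Q^r$. Let $G$ be a graph as above.

Hypergraphs $H_0,\ldots,H_r$ are defined recursively, with repeated edges allowed. Let $H_0$ consist of one vertex and one singleton edge. The vertex set of $H_{j+1}$ is $V(G)\times V(H_j)$.

Take a regular bipartite expander of constant degree between two copies of $E(H_j)$. For every edge $uu'$ of $G$ and every edge $(e,e')$ of the expander, include the edge

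$$(\{u\}\times e)\cup(\{u'\}\times e').$$

Then $H_r$ has polynomial size and bounded degree, and its edges have $k$ vertices. They can be divided greedily into a constant number $D$ of matchings. If $G$ is $Q$-colorable, coloring each coordinate gives a rainbow labeling of $H_r$ with $q$ labels.

In the other case, it is claimed that every labeling of $H_j$ with $q$ labels has at least $(4q)^{-j}|V(H_j)|$ monochromatic edges of one label. This is clear for $j=0$.

Assume the claim for $j$, and consider a labeling of $H_{j+1}$. Assign to each $u\in V(G)$ the label that the claim gives for $\{u\}\times V(H_j)$. Some label is assigned to at least $|V(G)|/q$ vertices. Independent sets have fewer than $|V(G)|/(2q)$ vertices, so a maximal matching among these vertices has at least $|V(G)|/(4q)$ edges.

For each such edge $uu'$, the monochromatic edges over $u$ and over $u'$ form constant fractions of $E(H_j)$, because $H_j$ has bounded degree. By the expander mixing lemma (Ref. 21), a sufficiently large constant degree guarantees at least $|E(H_j)|$ expander edges between these two sets. The induction hypothesis gives $|E(H_j)|\ge(4q)^{-j}|V(H_j)|$, and the claim follows for $j+1$.

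Since $H_r$ has bounded degree, a constant fraction of these monochromatic edges can be chosen disjoint. Thus $H_r$ is $\gamma$-resistant for a constant $\gamma>0$. The parameter $\ell$ is then constant, and Proposition 5.1 gives a polynomial reduction. □

Consequently, unless P = NP, no lower bound on the cost that is computable in polynomial time can always be attained at a constant speed.

## 7. Conclusions

The Lagrangian bound of a job shop is attained by a preemptive schedule on moderately faster machines. When parts visit each machine type at most polylogarithmically often, the necessary and sufficient speed in the worst case has order $\log\log n/\log\log\log n$. No constant speed is enough, either for this bound or, unless P = NP, for any other bound computable in polynomial time.

The constants obtained are large, and no numerical performance is claimed. When $\nu$ grows faster than every power of $\log n$, Theorem 4.1 still applies, but it is not shown to be optimal.
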